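# QUALITATIVE DEPENDENCE IN NETWORKS: AN APPROXIMATE MAX-FLOW MIN-CUT THEOREM FOR LINKS OF BOUNDED SIZE

Claude

*Autonomous unpublished manuscript*

## I. Abstract and Introduction

This paper gives worst-case lower bounds for propagating belief functions in networks. Shenoy, Shafer and Mellouli[1] defined qualitative Markov networks in general, but gave a propagation scheme only for trees. A network with cycles is usually handled by merging the partitions along its cuts until a tree results (Mellouli[2]), and the merged partitions grow exponentially with the cuts. Since the theory allows any partition of the frame to serve as an intermediary, one may hope for something much smaller. We prove two theorems that limit this hope. Both apply to each network separately, neither uses a complexity assumption, and in both the number of values of a variable can stay fixed while the network grows.

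The first is an approximate max-flow min-cut theorem. Suppose each link carries a variable with at most $q$ values, and evidence enters at $k$ nodes called terminals. Divide the terminals into a set $X$ and its complement. Let $\lambda(X)$ be the size of a minimum cut between the two sides, and let $\sigma(X)$ be the size of the smallest partition, of whatever kind, given which they are qualitatively independent. Always $\sigma(X)\le q^{\lambda(X)}$. We show that for every finite network and any $N$ divisions, there are compatibility relations at the nodes for which all $N$ divisions satisfy

$$\sigma(X)\ \ge\ (q/2^{144})^{\lambda(X)}/N^2 .$$

Neither the number of nodes nor their degrees enter this bound. Taking $N=2^k$, we obtain $\sigma(X)\ge q^{(1-\varepsilon)\lambda(X)}$ simultaneously for all divisions with $\lambda(X)\ge\alpha k$, as soon as $q$ exceeds a constant depending only on $\alpha,\varepsilon>0$.

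The second theorem is derived from the first. Fix a graph with $n$ nodes, maximum degree $\Delta$ and treewidth $w\ge1$, and let $q\ge2^{12000\Delta}$. Suppose we know only that the graph is a qualitative Markov network for partitions with at most $q$ cells. After conversion to a tree, $nq^{w+1}$ judgments of compatibility determine all beliefs. We show that any method needs at least $\frac13q^{(w+1)/(300\Delta)}$ judgments in the worst case, even to approximate one degree of belief. For bounded degree, the exponent of the tree method is therefore optimal up to a constant factor. The $\Delta$ in this last exponent can also be replaced by $O(\sqrt{\log(w+1)})$.

A single division can be served by disjoint paths. The difficulty is to serve exponentially many divisions with the same relations and a fixed alphabet. The standard algebraic constructions of network coding use a field that grows with the number of requirements (Koetter and Médard[3], Jaggi et al.[4]). Random tensor networks approach all minimum cuts, but the bounds for general graphs need an alphabet that grows with the graph (Hayden et al.[5], Nezami and Walter[6]). As for treewidth, the lower bounds of Chandrasekaran, Srebro and Harsha[7] and Marx[8] concern running time when local tables are given. They rest on complexity assumptions and lose at least a logarithmic factor in the exponent. Our second theorem instead quantifies the fact that Markov fields with zeros need not have local descriptions (Moussouris[9], Chandgotia and Meyerovitch[10]).

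Several ideas in the proof are due to others. We simplify the network by splitting off links, as in Lovász[11]. We bound the size of the result by the matroid method of Kratsch and Wahlström[12]; Chekuri and Chuzhoy[13] proved a fourth-power bound of this kind for two routing requirements. We count cuts by random contraction, an idea of Karger[14]. The sampling of cuts under isoperimetric hypotheses comes from percolation theory (see Easo, Severo and Tassion[15], and Hartarsky, Severo and Teixeira[16] together with the work they discuss). The expansion of an average over random relations as a sum over cuts is that of [5,6]. Our contribution is to show that splitting off always leaves few enough cuts for this expansion to work with a fixed alphabet.

Section II gives the definitions. Sections III and IV simplify a network and count its cuts. The max-flow min-cut theorem is proved in Section V, and the theorem on treewidth in Section VI.

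## II. Networks and Qualitative Independence

A *belief function* on a finite frame $\Theta$ has the form $\mathrm{Bel}(A)=\Pr[S\subseteq A]$ for a random non-empty set $S$. It is *carried* by a partition $\wp$ if $S$ is always a union of cells of $\wp$. Dempster's rule intersects independent random sets and conditions on the intersection being non-empty.

Following [1], we write $[\wp_1,\wp_2]\dashv\wp$, and call $\wp_1$ and $\wp_2$ *qualitatively independent given* $\wp$, if cells $P_1\in\wp_1$ and $P_2\in\wp_2$ that both meet a cell $P\in\wp$ always have $P_1\cap P_2\cap P\ne\emptyset$. This condition allows evidence to pass from $\wp_1$ to $\wp_2$ through $\wp$. We write $\wedge$ for the coarsest common refinement. A graph with a partition $\wp_v$ at each node is a *qualitative Markov network* if $[\wp_{J_1},\wp_{J_2}]\dashv\wp_{J_3}$ whenever $J_1,J_2,J_3$ are disjoint sets of nodes and $J_3$ separates $J_1$ from $J_2$. Here $\wp_J=\wedge\{\wp_v\mid v\in J\}$.

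A *network* will be a finite undirected graph, with parallel links allowed, and with a set $W$ of $k$ nodes called *terminals*. The other nodes are *inner*. Loops occur only in the auxiliary networks introduced in Section III. For a set $A$ of nodes, $\partial A$ is the set of links with exactly one end in $A$, and $f(A)=|\partial A|$. For $X\subseteq W$, put

$$\lambda(X)=\min\{f(A)\mid A\cap W=X\}.$$

We call $A$ *tight* if $f(A)=\lambda(A\cap W)$. Complements of tight sets are tight. We write $\log$ for the logarithm to base 2.

A *model of size* $q$ assigns to each link a variable with at most $q$ values, and to each inner node a relation among the variables on its links. The frame $\Theta$ is the set of *solutions*, the assignments that satisfy all these relations; we require it to be non-empty. The partition $\wp_v$ classifies solutions by their values on the links at $v$. Two solutions that agree on $\partial A$ can be spliced, using one on the links inside $A$ and the other elsewhere. Hence the network is a qualitative Markov network for the $\wp_v$. We define

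$$\sigma(X)=\min\{\,|\wp| : [\wp_X,\wp_{W-X}]\dashv\wp\,\},$$

where $\wp$ ranges over all partitions of $\Theta$. Classifying solutions by their values on a minimum cut gives $\sigma(X)\le q^{\lambda(X)}$.

A model is *linear* if its variables take values in vector spaces over $\mathbb F_2$ and its relations are subspaces. The *trace* of a solution lists, for each terminal, the values on the links at that terminal. Let $\Lambda$ be the space of traces, and $\Lambda_X$ the subspace of traces that vanish at all terminals outside $X$.

**Theorem 2.1** In a linear model, $\log\sigma(X)=\dim\Lambda-\dim\Lambda_X-\dim\Lambda_{W-X}$.

**Proof:** Write a trace as $(y,z)$, with $y$ its part at $X$. Classify solutions by the coset of $\Lambda_X\oplus\Lambda_{W-X}$ containing their trace. Each coset is a product set, so the two sides are independent given this classification. Conversely, suppose they are independent given $\wp$, and two solutions in one cell of $\wp$ have traces $(y,z)$ and $(y',z')$. Then $(y,z')\in\Lambda$, so the two traces lie in the same coset. Q.E.D.

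The coset of a trace is determined by $y$, and also by $z$. Thus any belief function on the $\sigma(X)$ cosets may be supplied as evidence carried by $\wp_X$, and must then be reproduced on the other side. In any exact scheme that accepts such evidence, the communication between the sides must identify a point in a simplex of dimension $2^{\sigma(X)}-2$.

## III. Reduced Networks

Call a network *even* if its terminals have even degree and its inner nodes have degree four. Loops are allowed and count twice. In an even network every $f(A)$ is even.

To *split* an inner node, arrange its four link-ends in two pairs, delete the node, and join the two ends in each pair. Any closed curve left without a node is discarded. The result is again even, with the same link-ends at the terminals. An even network is *reduced* if every possible splitting changes some value $\lambda(X)$. Every even network can be made reduced by splittings that preserve $\lambda$.

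We use the representability of gammoids (Mason[17]). Given a directed graph and a set $T$ of $s$ vertices, one can attach a vector in $\mathbb R^s$ to each vertex so that the rank of any set of vertices is the largest number of vertex-disjoint paths from $T$ to that set.

**Theorem 3.1** In a reduced network, every set $U$ of inner nodes satisfies $|U|\le f(U)^4$.

**Proof:** No inner node has a loop, since pairing the ends of the loop with the other two ends would preserve $\lambda$. For $K\subseteq U$, put

$$\rho(K)=\min\{f(K')\mid K\subseteq K'\subseteq U\}.$$

We write $K+v$ for $K\cup\{v\}$. We first show that for each $v\in U$, the set $U-\{v\}$ is a union of four sets $K$ satisfying

$$\rho(K+v)>\rho(K). \tag{3.1}$$

Let $a,b,c,d$ be the links at $v$, and split $v$ by the pairing $ab|cd$. A set $A$ not containing $v$ has new cut size $\min\{f(A),f(A+v)\}$, with one exception. If $A$ separates the far ends of $a,b$ from those of $c,d$, then $f(A)=f(A+v)$ and the new cut size is two less. Some value of $\lambda$ must change, and all cut sizes are even. Hence there is such an exceptional set $A_1$ for which both $A_1$ and $A_1+v$ are tight. The pairing $ac|bd$ gives a set $A_2$ in the same way.

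Let $B_i$ be either $A_i$ or the complement of $A_i+v$. In both cases $B_i+v$ is tight. The four sets $K=U\cap B_1\cap B_2$ cover $U-\{v\}$. Each contains the far end of at most one of $a,b,c,d$, so $f(K+v)\ge f(K)+2$.

If $A$ is tight and $K'$ contains no terminal, then $f(K'\cup A)\ge f(A)$. Submodularity of $f$ then gives $f(K'\cap A)\le f(K')$. Start with any $K'$ such that $K+v\subseteq K'\subseteq U$, and apply this inequality with $B_1+v$ and then with $B_2+v$. We obtain

$$f(K')\ge f(K+v)>f(K)\ge\rho(K),$$

which proves (3.1).

Now let $s=f(U)$. Form a directed graph whose vertices are the orientations of links with head in $U$. There is an arc from one to another when the head of the first is the tail of the second. Let $T$ consist of the $s$ inward orientations of $\partial U$, and represent the gammoid in $\mathbb R^s$. For $K\subseteq U$, let $L(K)$ be the span of the orientations with head in $K$. By Menger's theorem, $\dim L(K)=\rho(K)$.

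By (3.1), $L(\{v\})$ is contained in none of the four spaces $L(K)$ associated with $v$. Choose $z_v\in L(\{v\})$ outside all four. For each of them choose a linear form that vanishes on it but not at $z_v$, and let $p_v$ be the product of the four forms. Then $p_v(z_v)\ne0$, while $p_v(z_u)=0$ for every other $u\in U$. The $p_v$ are therefore linearly independent homogeneous polynomials of degree four in $s$ variables, and there are at most $s^4$ of them. Q.E.D.

## IV. Counting Cuts in Reduced Networks

Fix a reduced network and a set $X\subseteq W$. Call a set $B$ of nodes *lean* if $B\cap W=X$ and every component that remains after deleting $\partial B$ contains a terminal.

**Theorem 4.1** $\displaystyle\sum_{B\text{ lean}}2^{-35f(B)}\le1$.

**Proof:** Begin with each node in its own cluster. Call a cluster *active* if it contains no terminal. In each round $j=0,1,\dots$, every active cluster independently chooses one of its boundary links uniformly at random. Clusters joined by chosen links are then merged.

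An active cluster in the next round is a union of at least two active clusters. Thus an active cluster in round $j$ has at least $2^j$ nodes, and by Theorem 3.1 at least $2^{j/4}$ boundary links. When no active cluster remains, output the union of the clusters that meet $X$.

Let $B$ be lean. If no link of $\partial B$ is ever chosen, the output is $B$. Condition on any history in which none has been chosen before round $j$. Consider an active cluster with $b$ boundary links, of which $a$ belong to $\partial B$. After deletion of $\partial B$, the cluster lies in a component that also contains a terminal. Hence $a\le b-1$. If $a\ge1$, concavity of the logarithm and the inequality $\ln b\le(b-1)/\sqrt b$ give

$$\ln\Big(1-\frac ab\Big)\ \ge\ -\frac{a\ln b}{b-1}\ \ge\ -\frac a{\sqrt b}\ \ge\ -a\,2^{-j/8}.$$

The numbers $a$ sum to at most $2f(B)$. So round $j$ avoids $\partial B$ with probability at least $\exp(-2f(B)2^{-j/8})$. Since

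$$2\sum_{j\ge0}2^{-j/8}<24.2<35\ln2,$$

the output is $B$ with probability at least $2^{-35f(B)}$. These events are disjoint for different $B$. Q.E.D.

For an integer $t\ge35$, put

$$Z(X)=\sum_{D:\ D\cap W=X}2^{-tf(D)}.$$

**Theorem 4.2** In a reduced network, $Z(X)\le2^{-(t-35)\lambda(X)}Z(\emptyset)$.

**Proof:** Given $D$ with $D\cap W=X$, choose $B$ to minimize $f(B)$ subject to $B\cap W=X$ and $\partial B\subseteq\partial D$. Suppose that deleting $\partial B$ leaves a component $K$ with no terminal. Then $\partial K\subseteq\partial B$, and $\partial K\ne\emptyset$ by Theorem 3.1. The symmetric difference $B\triangle K$ has boundary $\partial B-\partial K$, contrary to the choice of $B$. Thus $B$ is lean.

The set $D\triangle B$ contains no terminal, and $f(D)=f(B)+f(D\triangle B)$. The pair $(B,D\triangle B)$ determines $D$. Hence

$$Z(X)\le Z(\emptyset)\sum_{B\text{ lean}}2^{-tf(B)}.$$

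Since $f(B)\ge\lambda(X)$, the result follows from Theorem 4.1. Q.E.D.

## V. The Max-Flow Min-Cut Theorem

We return to an arbitrary network $G$. Let $d(X)$ be the sum of the degrees of the terminals in $X$.

We need one fact about a space $\mathbb F_2^{2m}$ with a non-degenerate alternating bilinear form. A subspace $L$ is *Lagrangian* if $L=L^\perp$; it then has dimension $m$. The isometries of the form act transitively on the non-zero vectors. So a uniformly chosen Lagrangian contains a given non-zero vector with probability $(2^m-1)/(2^{2m}-1)$. For every vector $x$, including zero, we therefore have

$$\Pr[x\in L]=\frac{2^m}{2^m+1}\big(2^{-m}+\mathbf 1[x=0]\big). \tag{5.1}$$

**Theorem 5.1** Let $t\ge35$ be an integer, and let $\mathcal X$ be a family of $N\ge1$ subsets of $W$. There is a linear model on $G$, with a variable in $\mathbb F_2^{4t}$ on each link, such that $\dim\Lambda=2t\,d(W)$ and, for every $X\in\mathcal X$,

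$$\dim\Lambda_X\le2t\,d(X)-2(t-35)\lambda(X)+\log N, \tag{5.2}$$

$$\log\sigma(X)\ge(4t-140)\lambda(X)-2\log N. \tag{5.3}$$

Consequently, for every $q$ there is a model of size $q$ in which every $X\in\mathcal X$ satisfies

$$(q/2^{144})^{\lambda(X)}/N^2\ \le\ \sigma(X)\ \le\ q^{\lambda(X)}. \tag{5.4}$$

**Proof:** *Passing to an even network.* We build an even network $H_0$ with the same terminals. Replace each inner node $v$ of $G$ by one new node for each unordered pair $\{e,e'\}$ of links at $v$, allowing $e=e'$. Replace each link $e=uv$ by a closed trail $\gamma_e$. This trail visits the new nodes at $u$ whose pairs contain $e$, then those at $v$, and then returns to its start. A node $\{e,e\}$ is visited twice. If an end of $e$ is a terminal, the trail simply visits that terminal once. The trails have no links in common. Each new node has degree four, and exactly two links of $\gamma_e$ pass between $u$ and $v$.

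Let $A$ be a set of nodes of $H_0$ with $A\cap W=X$. Trails of consecutive links of $G$ share a node. So every path in $G$ from $X$ to $W-X$ contains a link whose trail has nodes both in and out of $A$. There are therefore at least $\lambda(X)$ such trails, and each contributes at least two links to $\partial A$. Reduce $H_0$ to a network $H$ by splittings that preserve all minimum cut values. Then $\lambda_H(X)\ge2\lambda(X)$.

Any linear model on $H$ with variables in $Y=\mathbb F_2^{2t}$ gives a linear model on $G$ with variables in $Y^2$ and the same traces. To see this, first restore each split node, requiring equal values on its paired ends. Then let the variable on $e=uv$ consist of the values on the two links of $\gamma_e$ between $u$ and $v$. The relation at an inner node $v$ says that the values on its links can be extended to satisfy the relations at all the new nodes at $v$. Thus it suffices to work in $H$.

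*Choosing the relations.* Give $Y$ a non-degenerate alternating form, and give each direct sum of copies of $Y$ the sum of these forms. At each inner node $v$ of $H$, independently choose a uniform Lagrangian $L_v\subseteq Y^4$ as the relation.

For every outcome, $\Lambda$ is Lagrangian. Indeed, take one copy of $Y$ for each link-end, and write their sum as $E_{\rm in}\oplus E_W$ according to whether the end is at an inner node or a terminal. The vectors that agree on the two ends of every link form a Lagrangian $Q$, since the characteristic is two. Put $L=\bigoplus_v L_v$, so that $L^\perp=L\oplus E_W$. The space of solutions is $Q\cap L^\perp=(Q+L)^\perp$, and its dimension is

$$\tfrac12\dim E_W+\dim(Q\cap L).$$

The kernel of the trace map is $Q\cap L$. Hence $\dim\Lambda=\frac12\dim E_W=2t\,d(W)$. The form vanishes on $\Lambda$ because it vanishes on both $Q$ and $L$.

*Averaging.* Let $n_X$ be the number of solutions whose trace vanishes outside $X$. Then $n_X=n_\emptyset|\Lambda_X|$ and $n_\emptyset\ge1$. To compute $\mathrm E\,n_X$, apply (5.1) with $m=4t$ at each inner node, expand the product, and sum over assignments.

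A term of the expansion is specified by the set $A$ of inner nodes at which we take the summand $2^{-4t}$. Put $D=A\cup X$. The assignment must vanish on every link with an end outside $D$, and is otherwise free. The degrees of $X$ in $H$ sum to $2d(X)$, so there are $\frac12(4|A|+2d(X)-f(D))$ free links. Each has $2^{2t}$ values. It follows that

$$\mathrm E\,n_X=\kappa\,2^{2t\,d(X)}Z(X),$$

where $Z$ refers to $H$, and $\kappa>0$ does not depend on $X$.

Put $h(X)=2t\,d(X)-2(t-35)\lambda(X)$. By Theorem 4.2, $\mathrm E\,n_X\le2^{h(X)}\mathrm E\,n_\emptyset$. Hence some outcome satisfies

$$\sum_{X\in\mathcal X}2^{-h(X)}n_X\le Nn_\emptyset .$$

Dividing by $n_\emptyset$ gives (5.2).

Since $\Lambda=\Lambda^\perp$, the projection of $\Lambda$ on the link-ends at $X$ has orthogonal complement $\Lambda_X$ there. The kernel of this projection is $\Lambda_{W-X}$. Thus

$$\dim\Lambda-\dim\Lambda_{W-X}=4t\,d(X)-\dim\Lambda_X .$$

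Theorem 2.1 now gives $\log\sigma(X)=4t\,d(X)-2\dim\Lambda_X$, and (5.3) follows. For (5.4), take $t=\lfloor\frac14\log q\rfloor$ if $q\ge2^{144}$. For smaller $q$ the lower bound is trivial. Q.E.D.

The theorem restricts every qualitative Markov tree that can receive the evidence. Consider trees of maximum degree at most three that have the terminals among their leaves. Each edge of such a tree divides the terminals. Let $\beta$ be the minimum, over these trees, of the largest $\lambda(X)$ among the divisions made by their edges.

**Theorem 5.2** For every network with $k\ge2$ terminals and every $q$, there is a model of size $q$ with the following property. Suppose a qualitative Markov tree of partitions of $\Theta$ contains, for each terminal $u$, a partition at least as fine as $\wp_u$. Then one of its partitions has at least $(q/2^{144})^\beta/4^k$ cells.

**Proof:** Apply Theorem 5.1 to all $2^k$ subsets of $W$. Attach each terminal as a new leaf to a node of the Markov tree that refines it. Expand each node of degree greater than three into a tree of nodes of degree three. Some edge of the result makes a division $X$ with $\lambda(X)\ge\beta$.

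This edge divides the branches at some original node into two groups. Let $\wp$ be the partition at that node. The original branches in the two groups are independent given $\wp$. A terminal attached directly to the node is determined by the cell of $\wp$, so it may be added to either group. Hence $|\wp|\ge\sigma(X)$. Q.E.D.

## VI. Propagating Belief Functions in Qualitative Markov Networks

Now let $G=(V,E)$ be a simple graph with $n$ nodes, maximum degree $\Delta$ and treewidth $w\ge1$. We assume only that $G$ is a qualitative Markov network for partitions $\wp_v$ whose cells have distinct labels in $\{1,\dots,q\}$. Let $R\subseteq\{1,\dots,q\}^V$ be the set of possible combinations of labels. A *compatibility judgment* answers the question whether given labels, at any given set of nodes, can occur together.

The graph has a tree decomposition with at most $n$ bags, each containing at most $w+1$ nodes. A combination of labels that is possible on every bag belongs to $R$, as we see by adding adjacent bags one at a time and using the Markov property. So $nq^{w+1}$ judgments determine $R$, and with it the result of combining any belief functions carried by the nodes.

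For the lower bound we use two known results. A *bramble* is a family of connected sets of nodes, any two of which intersect or are joined by an edge. Seymour and Thomas[18] proved that $G$ has a bramble whose smallest hitting set has exactly $w+1$ nodes.

The second result follows from the work of Arora, Rao and Vazirani[19] (see Feige, Hajiaghayi and Lee[20]). For any $m\ge2$ points with an $\ell_1$ pseudometric $\delta$, there is a real 1-Lipschitz function $\phi$ such that

$$\sum_{\{u,v\}}|\phi(u)-\phi(v)|\ \ge\ \frac{c_0}{\sqrt{\log m}}\sum_{\{u,v\}}\delta(u,v), \tag{6.1}$$

where $0<c_0\le1$ is an absolute constant. Put

$$\theta=\max\Big\{\frac1\Delta,\ \frac{c_0}{4\sqrt{\log(w+1)}}\Big\}.$$

**Theorem 6.1** There are a set $J$ of $w+1$ nodes and edge weights $c_e\ge0$, with total at most one at each node, such that every $A\subseteq V$ satisfies

$$c(\partial A)\ge\theta\min\{|J\cap A|,|J-A|\}.$$

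**Proof:** Let $J$ be a smallest hitting set of the bramble, and put $m=w+1$. Suppose $V$ is the disjoint union of $A$, $S$ and $B$, with no edge between $A$ and $B$. The members of the bramble that miss $S$ all lie on one side, say in $A$. Then $S\cup(J\cap A)$ is a hitting set. Hence

$$|S|\ge\min\{|J\cap(A\cup S)|,\ |J\cap(B\cup S)|\}. \tag{6.2}$$

Taking for $S$ the ends on one side of an edge cut shows that the weights $c_e=1/\Delta$ give the first value in the definition of $\theta$.

For the second value, let $\eta$ be the maximum, over admissible weights, of

$$\min_A\ \frac{m\,c(\partial A)}{|J\cap A|\,|J-A|},$$

where $A$ ranges over the sets for which the denominator is positive. The minimax theorem gives a non-negative combination $\delta$ of cut pseudometrics whose sum over the pairs in $J$ is $m$, and for which $\max_c\sum_{uv\in E}c_{uv}\delta(u,v)=\eta$. Linear programming duality then gives numbers $g_v\ge0$ with sum $\eta$ and with $g_u+g_v\ge\delta(u,v)$ on each edge.

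Apply (6.1) to $J$, and extend $\phi$ to a 1-Lipschitz function on $V$. For a real $r$ that is not a value of $\phi$, put $S_r=\{v:|\phi(v)-r|\le g_v\}$. Every edge with one end below $r$ and the other above has an end in $S_r$. If $a_r$ nodes of $J$ are below $r$, then (6.2) gives $|S_r|\ge a_r(m-a_r)/m$. Integration over $r$ yields

$$2\eta\ \ge\ \frac1m\sum_{\{u,v\}\subseteq J}|\phi(u)-\phi(v)|\ \ge\ \frac{c_0}{\sqrt{\log m}}.$$

Finally, $a(m-a)/m\ge\frac12\min\{a,m-a\}$ for $0\le a\le m$. Q.E.D.

Call $C\subseteq\{1,\dots,q\}^V$ a *connected code* if any two of its elements differ on a connected set of nodes. Every non-empty $R\subseteq C$, taken as a frame with its coordinate partitions, makes $G$ a qualitative Markov network. Indeed, suppose $x,y\in R$ agree on a set $J_3$ that separates $J_1$ from $J_2$. Then they also agree on $J_1$ or on $J_2$, so one of them is itself the element required by independence.

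**Theorem 6.2** If $q\ge2^{12000\Delta}$, there is a connected code $C$ on $G$ with $|C|\ge q^{\theta(w+1)/150}$. Its labels can be taken to be vectors over $\mathbb F_4$, with $C$ an $\mathbb F_4$-linear space.

**Proof:** Put $M=\lfloor\log q/12000\rfloor\ge\Delta$ and $p=\lfloor M\theta\rfloor$. Then $M\theta/2\le p\le M$. Replace each edge $e$ by $\lceil Mc_e\rceil$ parallel links, and attach $p$ new leaves to each node of $J$. These $k=p(w+1)$ leaves are the terminals. Each original node has at most $3M$ links.

Suppose a set of original nodes has $j$ terminals attached to it. By Theorem 6.1, at least $\min\{j,k-j\}$ links join it to the other original nodes. Moving a terminal across the cut costs one link and changes this minimum by at most one. Hence $\lambda(X)\ge\min\{|X|,k-|X|\}$.

Apply Theorem 5.1 with $t=500$ and $N=2^k$. Each link carries 2000 bits, $\dim\Lambda=1000k$, and

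$$\dim\Lambda_X\le70|X|+k\le36k\qquad\text{for }|X|\le k/2 .$$

Let the *weight* of a solution, or of its trace, be the number of terminals at which it is non-zero. At most $2^{37k}$ traces have weight at most $k/2$.

At each terminal, impose 500 independent uniformly random homogeneous linear equations on its link. A trace of weight greater than $k/12$ satisfies them all with probability less than $2^{-41k}$. We can therefore fix the equations so that no surviving solution has weight in $(k/12,k/2]$. Let $C_1$ be the space of surviving solutions. Its traces form a space of dimension at least $500k$.

Let $K$ consist of the elements of $C_1$ of weight at most $k/12$. A sum of two of them has weight at most $k/6$, and hence at most $k/12$. So $K$ is a subspace. A terminal that is non-zero in some element of $K$ is non-zero in at least half of them, so there are at most $k/6$ such terminals. Since $K$ contains every solution with zero trace,

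$$\dim C_1-\dim K\ge500k-2000k/6\ge166k .$$

Choose $\dim K$ bit positions on which $K$ projects bijectively. Let $C_2$ consist of the elements of $C_1$ that vanish in these positions. Then $\dim C_2\ge166k$, and every non-zero element of $C_2$ has weight greater than $k/2$.

Take a non-zero element of $C_2$ and group its non-zero links into connected components. If we keep one component and set the others to zero, each node sees either its previous values or only zeros. The result is again in $C_2$. Thus every component contains more than half the terminals, and there is only one component.

Write $\mathbb F_4=\mathbb F_2(\omega)$, and let $C=C_2+\omega C_2$. The non-zero links of $x+\omega x'$ are those of $x$ together with those of $x'$. If both are non-zero, these two connected sets share a terminal, so their union is connected. Label each original node by the values on its links. The nodes with non-zero labels then form a connected set in $G$, and by linearity $C$ is a connected code. Each node uses at most $4^{2000\cdot3M}\le q$ labels. Since $M\ge\log q/24000$,

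$$|C|\ge4^{166k}\ge2^{166M\theta(w+1)}\ge q^{\theta(w+1)/150}.\qquad\text{Q.E.D.}$$

**Theorem 6.3** Let $q\ge2^{12000\Delta}$. There are belief functions carried by the nodes of $G$, and a proposition about one node, all specified in terms of labels, with the following property. Suppose a randomized procedure obtains information about $R$ through compatibility judgments. Suppose that, for every qualitative Markov network on $G$ in which the evidence can be combined, it finds the combined belief in the proposition with error less than $1/2$, with probability at least $2/3$. Then in the worst case it uses at least $\frac13q^{\theta(w+1)/300}$ judgments.

**Proof:** Let $C$ be given by Theorem 6.2, with dimension $r$ over $\mathbb F_4$. Choose $r$ coordinates on which $C$ projects bijectively; each is part of the label of a node. The evidence at each node asserts with certainty that its chosen coordinates are non-zero. Let $B$ be the set of the $3^r$ elements of $C$ consistent with all this evidence, and fix $x^0\in B$. The proposition asserts that the first chosen coordinate has the value it has in $x^0$.

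Put $R_0=(C-B)\cup\{x^0\}$. For each of the $2\cdot3^{r-1}$ elements $x\in B$ that violate the proposition, put $R_x=R_0\cup\{x\}$. All these sets give qualitative Markov networks. The combined belief is one under $R_0$ and zero under each $R_x$.

Suppose a judgment distinguishes $R_x$ from $R_0$. Then $x$ matches the labels in the question. If another element of $C$ also matched them, so would the whole affine line through the two. Some chosen coordinate varies on this line and hence takes the value zero. The line would then contain an element of $C-B\subseteq R_0$, a contradiction. Thus each judgment distinguishes at most one $R_x$ from $R_0$.

For every $x$, the procedure run on $R_0$ must ask a question that distinguishes $R_x$ with probability at least $1/3$. Its expected number of questions on $R_0$ is therefore at least

$$\tfrac13\cdot2\cdot3^{r-1}\ \ge\ \tfrac13\,2^r\ =\ \tfrac13|C|^{1/2}.\qquad\text{Q.E.D.}$$

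The threshold for $q$ can be made independent of the degree, at some cost in the exponent. Chekuri and Chuzhoy[13] show that every graph of treewidth $w$ has a topological minor, and hence a subgraph, of maximum degree at most three and treewidth $\Omega(w/\mathrm{polylog}\,w)$. A connected code on a subgraph extends to the whole graph with constant labels. So for every graph and every $q\ge2^{36000}$, at least $\frac13q^{\Omega(w/\mathrm{polylog}\,w)}$ judgments are needed.

## VII. Conclusion

The results above are worst-case existence theorems. Particular models may admit much smaller partitions, as the diagnostic trees discussed in [1] do. Our constants are large, and we have not tried to reduce them. We do not know whether the term $2\log N$ in (5.3) can be removed; when all divisions are considered at once, it leaves the bound uninformative for cuts that are small compared with $k/\log q$. Nor do we know whether an exponent proportional to $w$ holds in Theorem 6.3 for unbounded degree, or for partitions with only two cells.

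Within these limits, the shape of a network guarantees little beyond what is already obtained by merging partitions along its cuts. This remains true when arbitrary partitions of the frame are allowed, and when the variables stay bounded as the network grows. Substantial further savings must come from the particular relations or from the evidence.
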